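# Capacity Provisioning with Memory and Idle Servers: Order-Optimal Competitive Ratios for Every Convex Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online problem of minimizing flow time plus energy plus a cost $c(u)$ for changing the number of active servers by $u$. The server pool is unlimited, jobs can be preempted, and active servers may idle. For every convex $c$ with $c(0)=0<c(1)<\infty$, we determine the optimal competitive ratio, up to an absolute constant factor, as an explicit function of the peak load $m$. The upper bound is attained by a deterministic algorithm that knows neither $m$ nor the job sizes, which are arbitrary. The lower bound holds for randomized algorithms and unit jobs.

For a fixed positive energy price, a fixed quadratic switching cost gives the ratio $\Theta(m^{1/6})$, and a cost $c(u)=\Theta(ue^{(\ln u)^\gamma})$ with $0<\gamma<1$ admits a load-independent ratio exactly when $\gamma\le 1/2$. For equal job sizes and quadratic (more generally, doubling) costs, the same capacity rule, which may idle, is constant-competitive against every offline schedule that does not idle.

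## 1 Introduction

A server farm that reacts slowly to demand pays in delay, and one that reacts quickly pays in switching. Vaze and Nair [11] model this tradeoff with an explicit queue. If $n(t)$ jobs are outstanding and $s(t)$ servers are active in slot $t$, the cost is

$$C=\sum_t n(t)+\theta\sum_t s(t)+\sum_t c\big(|s(t)-s(t-1)|\big). \tag{1}$$

The three terms are the flow time, the energy at price $\theta\ge0$, and the switching cost. Since $n(t)$ depends on every earlier decision, the objective has unbounded memory.

The worst-case analysis in [11] concerns equal job sizes and the two costs $c(u)=\alpha u$ and $c(u)=\alpha u^2$. In the quadratic case without energy cost, the authors observe that an offline schedule gains an unbounded factor by warming up servers before a burst. They therefore forbid idle servers, a restriction they call *work neutrality*.

This leaves the basic questions about (1) open. How much is advance knowledge worth? For which switching costs is its value bounded? Can job sizes be arbitrary and unknown? We answer all three for convex switching costs.

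### 1.1 Prior Work

#### 1.1.1 Online convex optimization with switching cost (OCO-S)

In the right-sizing model of Lin et al. [9], the service cost in a slot depends only on the current action. With linear switching cost, small constant ratios are achievable, also with integer actions [2]. With quadratic switching cost, convexity of the service cost alone gives no finite ratio [7].

#### 1.1.2 Queues with linear switching cost

Rutten and Mukherjee [10] give a 5-competitive algorithm for a fluid version of (1) with linear switching cost, in which backlog is measured in work rather than in jobs. Discrete jobs on machines with wake-up costs are studied in [5, 6]. The algorithm of [6] is *non-clairvoyant*, meaning that it learns a job's size only on completion. It is $O(1/\varepsilon^2)$-competitive with speed $1+\varepsilon$.

#### 1.1.3 Speed scaling

In speed scaling, a convex cost is charged for the speed itself. Spending at a rate proportional to the number of jobs is a standard rule [1, 3], and it gives a constant ratio for general power functions when sizes are known [3]. With unknown sizes, some power functions admit no constant ratio [4].

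### 1.2 Comparison with Prior Work

The closest works are [10, 11]. To our knowledge, the order of the optimal ratio for (1) was not known for any superlinear switching cost. For quadratic cost under work neutrality, [11] states a ratio of 20. Remark 9 shows that the algorithm in that statement has unbounded ratio. We use no result of [11].

We borrow two ideas. The first is to pay for capacity at the rate at which delay accrues [1, 3, 10]. The second is the job-counting analysis of least-attained-service scheduling by Kalyanasundaram and Pruhs [8].

Because $c$ can be arbitrarily steep, an online algorithm cannot afford to ramp even twice as fast as the optimum. Our analysis instead lets it ramp for longer, and compares the prices that the two schedules pay per server.

### 1.3 Our Contributions

1. **Unrestricted offline optimum.**
   - The optimal ratio at peak load $m$ is $\Theta(R(m))$, with $R$ given by (3) and with absolute constants (Theorems 4 and 5). Thus randomization, knowledge of job sizes and knowledge of $m$ together improve the ratio by at most a constant factor.
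   - For fixed $\alpha$ and $\theta$, the cost $\alpha u^2$ gives $\Theta(m^{1/6})$ if $\theta>0$ and $\Theta(m^{1/3})$ if $\theta=0$ (Corollary 7).
   - For $\theta>0$, a load-independent ratio requires $c(u)\le ue^{O(\sqrt{\ln u})}$, and it is achievable when $c(u)=\Theta(ue^{\sqrt{\ln u}})$ (Corollary 8).
2. **Work-neutral offline optimum.**
   - For equal job sizes and doubling $c$, our capacity rule has a ratio that depends only on the doubling constant (Theorem 10). The online algorithm may idle here, and it pays for the idle energy.
   - With two job sizes and quadratic cost, no online algorithm has a constant ratio against this benchmark (Proposition 11).

## 2 Worst-Case Input

An input is a finite set of jobs. Job $j$ arrives at the start of slot $a_j\ge1$ and has integer size $w_j\ge1$. In slot $t$, a schedule chooses an integer $s(t)\ge0$ and gives one unit of service to each of at most $s(t)$ distinct jobs. Preemption and migration are free.

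The count $n(t)$ includes every job that has arrived and was not completed in an earlier slot. All quantities are zero for $t\le0$. We write $F=\sum_t n(t)$ and $W=\sum_j w_j$. Every schedule costs at least $(1+\theta)W$.

The **peak load** of an input is
$$\max_t\big|\{j: a_j\le t<a_j+w_j\}\big|,$$
the number of servers needed for no job to wait. For unit jobs, it is the largest number of arrivals in a slot.

An algorithm $\mathcal A$ is $\mu$-competitive at peak load $m$ if $\mathbb E[C_{\mathcal A}]\le\mu\, C_{\mathsf{OPT}}$ on every input of peak load at most $m$, including the empty input.

### 2.1 Convex Switching Cost

Throughout, $c:\mathbb Z_{\ge0}\to[0,\infty]$ is convex and $c(0)=0<c(1)<\infty$. Infinite values model hard ramp limits. We extend $c$ to real arguments by linear interpolation. Then $c(u)/u$ is nondecreasing and $c$ is superadditive.

For $y\ge0$, define
$$g(y)=\inf_{u\in\mathbb Z_{\ge1}}\frac{y+c(u)}{u},\qquad \rho(y)=\frac{y}{g(y)}. \tag{2}$$
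If each slot spent ramping costs $y$, then $g(y)$ is the best price per server switched. The quantity $\rho(y)$ is the ramp rate that a budget of $y$ per slot buys at this price.

For $S\ge1$, the **reaction time** $\tau(S)$ is the positive solution of
$$\tau^2=g(S\tau).$$
It exists and is unique because $g(S\tau)/\tau$ is positive, continuous and nonincreasing in $\tau$. It balances delay against switching when $S$ unit jobs per slot start to arrive without warning. Finally, let
$$R(m)=1+\max_{S\in\{1,\dots,m\}}\frac{\tau(S)^2}{\tau(S)+g(\theta S)}. \tag{3}$$

**Lemma 1.**

- (a) The function $g$ is continuous, concave and nondecreasing, and $c(1)\le g(y)\le y+c(1)$. Moreover, $g(\lambda y)\le\lambda g(y)$ for $\lambda\ge1$, and $\rho$ is nondecreasing.
- (b) $y+c(u)\ge u\,g(y)$ for all real $u\ge0$.
- (c) $c(u)\le u\,g(y)$ for $0\le u\le\lceil\rho(y)\rceil$.
- (d) If $N>0$, $\lambda\ge1$ and $N^2\le\lambda S^2g(N)$, then $g(N)\le\lambda\tau(S)^2$.

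Proofs not given in the main text are in the appendices.

### 2.2 Algorithm

The algorithm $\mathsf{alg}$ keeps a real number $x(t)$, initially zero, that follows $n(t)$ at a limited rate. Let $h(z)=g(\theta(z+1))$.

**Capacity.**

- If $n(t)\ge x(t-1)$, let $x(t)$ be the largest $z\in[x(t-1),n(t)]$ such that
$$(z-x(t-1))\max\{g(n(t)),h(z)\}\le n(t).$$
- Otherwise, let
$$x(t)=\max\big\{n(t),\ x(t-1)-\rho\big(\theta(x(t-1)+1)\big)\big\}.$$

Then $s(t)$ is whichever of $\lfloor x(t)\rfloor$ and $\lceil x(t)\rceil$ is closer to $s(t-1)$.

**Scheduling.** Serve the $\min\{s(t),n(t)\}$ jobs that have received the least service so far, breaking ties arbitrarily.

On the way up, $g$ pays for switching a server on and $h$ prepays its eventual shutdown. The algorithm uses neither $m$ nor the job sizes.

Write $\Delta(t)=x(t)-x(t-1)$, and call slot $t$ **congested** if $x(t)<n(t)$. The next two lemmas hold whichever $\min\{s(t),n(t)\}$ jobs are served.

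**Lemma 2.**

- (a) In a congested slot, $s(t-1)\le s(t)\le n(t)$ and
$$\Delta(t)=\min\{\rho(n(t)),\ n(t)/h(x(t))\}>0. \tag{4}$$
In every other slot, $s(t)\ge n(t)$.
- (b) $|s(t)-s(t-1)|\le\lceil|\Delta(t)|\rceil$, and $\sum_t|s(t)-s(t-1)|\le2\sum_t\Delta(t)^+$.
- (c) For any $z\ge0$, the sequence $\min\{x(t),z\}$ falls by at most $\rho(\theta(z+1))$ per slot.

**Lemma 3.** $C_{\mathsf{alg}}\le\theta W+11F$, where $F$ is the flow time of $\mathsf{alg}$.

Our **main result** is the following bound, together with the matching Theorem 5.

**Theorem 4.** For every $c$ as in Section 2.1, every $\theta\ge0$ and arbitrary job sizes, $\mathsf{alg}$ is $O(R(m))$-competitive at peak load $m$. The implied constant is absolute.

The proof is in Appendix B and has three steps. First, if $\mathsf{alg}$ has many more long-waiting jobs than the optimum, then for most of the recent past its capacity was at most a constant times $S$, the useful capacity of the optimum. Second, during that time it was buying servers at a price of at most $O(R(m))\,g(\theta S)$. Third, it releases servers so slowly that all these purchases, valued at $g(\theta S)$ each, can be charged to the optimum.

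### 2.3 Lower Bound

**Theorem 5.** Every randomized online algorithm has competitive ratio at least $R(m)/641$ at peak load $m$. This holds even if all jobs have unit size and $m$ is known.

*Proof.* Fix $S\le m$ and put $\tau=\tau(S)$. Since every ratio is at least 1, it suffices to prove the bound $\tau^2/(640(\tau+g(\theta S)))$. This is below 1 if $\tau<4$. It is also below 1 if $\theta>\tau$, because then $g(\theta S)\ge\tau^2$. So assume $\tau\ge4$ and $\theta\le\tau$. Lemma 1(a) gives $\theta\tau\le g(\theta S)$.

Let $T=\lfloor\tau/4\rfloor$, and release $S$ unit jobs in each of the slots $S+1,\dots,S+T$. An algorithm with finite ratio pays nothing on the empty input, so almost surely $s(S)=0$.

If $s\le S/2$ throughout this stream, the flow time is at least $ST(T+1)/4\ge S\tau^2/128$. Otherwise the increases of $s$ in these $T$ slots total at least $S/2$. By Lemma 1(b) with $y=S\tau$, they cost at least
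$$\tfrac S2\tau^2-TS\tau\ge S\tau^2/4.$$

The offline schedule picks an integer $u$ with $(\theta S+c(u))/u\le2g(\theta S)$. It ramps up in steps of $u$, the last one possibly smaller, and reaches $S$ in slot $S+1$. It serves every job on arrival and then ramps down in the same way. Each ramp costs at most $(S/u)(\theta S+c(u))$. The total is at most
$$4Sg(\theta S)+(1+\theta)ST\le5S(\tau+g(\theta S)).$$
Dividing $S\tau^2/128$ by this gives the bound. ∎

**Remark 6.** For $\theta>0$, allowing an additive constant in the definition of competitiveness does not change the order of the bound. Use many blocks. In each, start the stream just after a slot chosen uniformly from $H$ consecutive candidates, leaving room for the offline ramps.

Condition on the earlier blocks and on the algorithm's coins, and consider the run with no stream in the current block. If $s\ge1$ in at least half of the candidate slots, the expected energy spent before the stream is at least $\theta H/8$. Otherwise the stream finds $s=0$ with probability at least $1/2$. For large $H$, each block therefore costs at least $S\tau^2/256$ in expectation.

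### 2.4 Specific Switching Costs

**Corollary 7.** For $c(u)=\alpha u$, the optimal ratio is bounded by an absolute constant, uniformly in $\alpha,\theta,m$. For the costs below, with all parameters other than $m$ fixed, it has the following order.

| Switching cost | $\theta>0$ | $\theta=0$ |
|---|---|---|
| $\alpha u^2$ | $m^{1/6}$ | $m^{1/3}$ |
| $\alpha u^p$, $p>1$ | $m^{(p-1)^2/(p(p+1))}$ | $m^{(p-1)/(p+1)}$ |
| $\alpha u$ for $u\le u_{\max}$, and $\infty$ beyond | $m$ | $m$ |

**Corollary 8.** Fix $\theta>0$ and $c$.

- (a) If the optimal ratio is bounded in $m$, then $c(u)\le ue^{O(\sqrt{\ln u})}$ as $u\to\infty$.
- (b) Let $c(u)=\Theta(ue^{(\ln u)^\gamma})$ with $0<\gamma<1$, for example $c(u)=\sum_{i=1}^ue^{(\ln i)^\gamma}$. If $\gamma\le1/2$, the optimal ratio is bounded. If $\gamma>1/2$, it equals
$$\exp\big((\gamma/2+o(1))(\ln m)^{2\gamma-1}\big).$$

*Discussion:* An offline schedule ramps to $S$ servers before the jobs arrive, when a slot costs it about $\theta S$. An online schedule ramps afterwards, when a slot costs it about $S\tau(S)$. Formula (3) compares the resulting prices, $g(\theta S)$ and $g(S\tau(S))$, and Theorem 4 shows that this is the only obstacle. Note that charging for idle energy does not make the quadratic problem constant-competitive, while some superlinear costs are harmless.

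The burst example in [11] suggests a ratio of order $\sqrt m$ for $c(u)=u^2$ and $\theta=0$. That estimate is too large: a burst of $m$ unit jobs can be cleared online at cost $O(m^{5/4})$ by ramping in steps of about $\sqrt m$.

## 3 Work-Neutral Benchmark

A schedule is **work neutral** if every active server serves a job in every slot. For schedules that finish all jobs, this is equivalent to the cumulative constraint in [11]. Its purpose there is to stop the offline optimum from warming up. We first note that the rule proposed in [11] does not achieve a constant ratio under this constraint.

**Remark 9.** For $c(u)=u^2$, the rule in [11] is $s(t)=\min\{\lceil\beta\sqrt{n(t)}\rceil,n(t)\}$, with a constant $\beta$. Release $m$ unit jobs per slot for $H$ slots, with $m$ large, and let $n_0=m^2/(16\beta^2)$.

While $n\le n_0$, at most $m/4+1$ jobs leave per slot, so $n$ eventually exceeds $n_0$. It then stays above $n_0$ until the stream ends, because $n-\beta\sqrt n$ is increasing for $n\ge n_0$. Serving all jobs on arrival is work neutral and costs $(1+\theta)mH+2m^2$. Letting $H\to\infty$ shows that the ratio is $\Omega(m)$.

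A constant ratio does hold if work neutrality is imposed on the benchmark alone. Call $c$ **$D$-doubling** if $c(2u)\le Dc(u)$ for all real $u>0$. The interpolated cost $\alpha u^p$ is $4^p$-doubling for every $\alpha$.

**Theorem 10.** Let $c$ be $D$-doubling, and let all jobs have the same size $w$. Use the capacity rule of $\mathsf{alg}$ with first-come-first-served scheduling. Its cost (1) is at most $O_D(1)$ times that of any work-neutral schedule. The constant depends only on $D$.

In particular, for $c(u)=\alpha u^2$ the ratio is an absolute constant, independent of $m,w,\alpha$ and $\theta$. The proof is in Appendix C. Its idea is that a work-neutral schedule can become faster than $\mathsf{alg}$ only by ramping quickly or by first storing a backlog, and it pays for either.

The assumption on job sizes cannot be dropped.

**Proposition 11.** Let $c(u)=u^2$ and fix $\theta\ge0$. With two job sizes, every randomized online algorithm has ratio $\Omega(m^{1/12})$ against work-neutral schedules, even if it may idle and sees sizes on arrival.

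## 4 Conclusions

When servers may idle, the optimal competitive ratio of (1) is determined, up to an absolute constant, by one function $g$ derived from the convex switching cost. A rate-limited version of the rule $s(t)=n(t)$ attains it without knowing job sizes.

Our constants are large, and we have not tried to optimize them. Non-convex switching costs and bounded server pools are not covered. For quadratic cost, $\theta>0$ and unequal sizes, the best ratio of algorithms that may idle against the work-neutral benchmark lies between $\Omega(m^{1/12})$ and $O(m^{1/6})$.

## Appendix A: Missing Proofs

*Proof of Lemma 1.* (a) The function $g$ is an infimum of affine functions with slopes in $(0,1]$ and intercepts at least $c(1)$. One of them is $y+c(1)$. All the claims follow.

(b) For integer $u\ge1$ this is the definition of $g$, and for $u=0$ it is trivial. Interpolation gives the rest.

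(c) Let $y>0$ and $k=\lceil\rho(y)\rceil$. Each of the finitely many positive integers $u'<k$ has $y/u'>g(y)$. So the infimum in (2) can be restricted to $u'\ge k$. For such $u'$ and $0<u\le k$, we have $(y+c(u'))/u'\ge c(u)/u$.

(d) Write $N=kS\tau(S)$. If $k>1$, then $k^2\tau(S)^2\le\lambda g(N)\le\lambda k\tau(S)^2$. Hence $k\le\lambda$ in all cases, and $g(N)\le g(\lambda S\tau(S))\le\lambda\tau(S)^2$. ∎

*Proof of Lemma 2.* If $s$ increases in slot $t$, then $s(t)=\lfloor x(t)\rfloor$ and $\Delta(t)>0$. If it decreases, then $s(t)=\lceil x(t)\rceil$ and $\Delta(t)<0$.

(a) A congested slot uses the first branch of the rule. By continuity its inequality is tight, which gives (4). The claims about $s$ follow because $n(t)$ is an integer.

(b) The first claim follows from the opening observation and $\lfloor x(t-1)\rfloor\le s(t-1)\le\lceil x(t-1)\rceil$. The observation also shows that each passage of $s$ from at most $k$ to at least $k+1$ requires a fresh upward crossing of $[k,k+1]$ by $x$. So the total increase of $s$ is at most $\sum_t\Delta(t)^+$. Its total decrease is no larger.

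(c) If $x(t-1)\le z$, use the monotonicity of $\rho$. Otherwise put $q=\theta/h(z)$, so that $\rho(\theta(z+1))=q(z+1)$. The claim is trivial if $q\ge1$. If $q<1$, then
$$x(t)+1\ge(x(t-1)+1)\Big(1-\frac{\theta}{h(x(t-1))}\Big)\ge(z+1)(1-q).\qquad ∎$$

*Proof of Lemma 3.* While jobs are present and $s=0$, (4) raises $x$ at a rate bounded away from zero. So all jobs finish and $F<\infty$.

Let $V(z)=\int_0^zh$. When $x$ rises, $V(x)$ rises by at most $\Delta(t)h(x(t))\le n(t)$. When $x$ falls, $V(x)$ falls by at least $|\Delta(t)|h(x(t-1))/2$, since $h$ is concave and nonnegative. Therefore
$$\sum_{t:\Delta(t)<0}|\Delta(t)|\,h(x(t-1))\le2F. \tag{5}$$

If a server is idle in slot $t$, then $x(t)>n(t)$, so a full downward step was taken. Hence $\theta s(t)\le\theta(x(t-1)+1)=|\Delta(t)|h(x(t-1))$. The total energy is thus at most $\theta W+2F$.

Slots in which $s$ changes by one have total switching cost at most $2c(1)\sum_t\Delta(t)^+\le2F$.

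If $s$ changes by two or more, then $|\Delta(t)|>1$, and the change is at most $\lceil|\Delta(t)|\rceil\le2|\Delta(t)|$. Also $|\Delta(t)|\le\rho(y)$, where $y=n(t)$ for a rise and $y=\theta(x(t-1)+1)$ for a fall. By Lemma 1(c), the switching cost is at most $2|\Delta(t)|g(y)$. These terms total at most $2F$ over rises and, by (5), at most $4F$ over falls. Adding the flow time gives $\theta W+11F$. ∎

*Proof of Corollary 7.* For linear cost, $g\equiv\alpha$ and $\tau^2=\alpha$, so $R\le2$. For $\alpha u^p$, we have $g(y)=\Theta(1+y^{1-1/p})$, so $\tau(S)=\Theta(S^{(p-1)/(p+1)})$. For the ramp limit, $g(y)=\alpha+y/u_{\max}$ and $\tau(S)=\Theta(S)$. Substitute these into (3). ∎

*Proof of Corollary 8.* By Lemma 1(a), $g(\theta S)=\Theta(g(S))$ and $\tau(S)\le\max\{1,g(S)\}$. Hence
$$R(m)=\Theta\Big(1+\max_{S\le m}\frac{g(S\tau(S))}{g(S)}\Big). \tag{6}$$

(a) We first show that $\ln g(y)=O(\sqrt{\ln y})$. This is clear if $g$ is bounded. Otherwise, choose an integer $S_0$ with $g(S_0)\ge16$, and set $S_{k+1}=\lfloor S_k\tau(S_k)\rfloor$ and $G_k=\ln g(S_k)$.

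Whenever $g(S)\ge1$, Lemma 1(a) gives $\tau(S)\ge1$ and hence $\tau(S)^2\ge g(S)$. Thus $\ln S_{k+1}-\ln S_k\ge G_k/4$. If (6) is bounded, then $G_{k+1}-G_k=O(1)$, and so
$$G_{k+1}^2-G_k^2=O(G_k)=O(\ln S_{k+1}-\ln S_k).$$
Summing over $k$ and using the monotonicity of $g$ proves the claim.

For large $u$ we now have $\rho(u^2)\ge u$. Lemma 1(c) then gives $c(u)\le u\,g(u^2)\le ue^{O(\sqrt{\ln u})}$.

(b) Let $f(u)=e^{(\ln u)^\gamma}$, and for $y\ge1$ let $u_y$ solve $u_yf(u_y)=y$. The expression $y/u+f(u)$ is at least $f(u_y)$ for every $u\ge1$, and it is at most $3f(u_y)$ at $u=\lfloor u_y\rfloor$. So $g(y)=\Theta(f(u_y))$.

Equivalently, $\ln g(e^z)=H(z)+O(1)$, where $H$ is defined by $H(\ell+\ell^\gamma)=\ell^\gamma$. We have $H(z)\sim z^\gamma$ and $H'(z)\sim\gamma z^{\gamma-1}$. With $z=\ln S$, the equation $2\ln\tau=H(z+\ln\tau)+O(1)$ gives $\ln\tau\sim z^\gamma/2$. By the mean value theorem,
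$$\ln\frac{g(S\tau)}{g(S)}=(\gamma/2+o(1))\,z^{2\gamma-1}+O(1).$$
Now apply (6). ∎

*Proof of Proposition 11.* Let $k\ge2$ be an integer and $S=k^{12}$. In the first input, $S$ jobs of size $k^6$ arrive in slot 1. If they are served in cyclic order, any profile with $s\le S$ and $\sum_t s(t)=k^{18}$ is work neutral. Ramping up to $S$ and straight back down in steps of $k^6$ is such a profile, and it costs $O(k^{18})$.

The second input adds $S$ unit jobs in each of the $k^4$ slots after slot $k^5$. Its peak load is $2S$. A work-neutral schedule ramps up on the long jobs in steps of $k^7$ and then serves the unit jobs on arrival. It spends $k^6-k^5$ further slots at capacity $S$ on the long jobs, and ramps down in steps of $k^7$. This costs $O(k^{19})$.

The two inputs agree through slot $k^5$. If $s(k^5)\ge S/4$ with probability at least $1/2$, then by Cauchy–Schwarz the expected switching cost on the first input is at least $k^{19}/32$.

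Otherwise, consider the second input on the event $s(k^5)<S/4$. Either $s\le S/2$ throughout the stream, and the flow time is at least $k^{20}/4$, or $s$ rises by $S/4$ within $k^4$ slots, which costs at least $k^{20}/16$. In every case the ratio is $\Omega(k)$. Take $k=\lfloor(m/2)^{1/12}\rfloor$. ∎

## Appendix B: Proof of Theorem 4

Fix a nonempty input of peak load at most $m$, and let $w$ be its smallest job size. Fix a benchmark schedule of finite cost $C_o$, with $n_o(t)$ jobs and $s_o(t)$ servers. Set $K=68$, and let $\Lambda\ge32$ be an integer to be chosen later.

Everything up to (9) is proved in two settings: arbitrary sizes with least-attained-service scheduling, and equal sizes with any order of service. The second setting is used in Appendix C.

### B.1 Bad slots

A job outstanding for $\mathsf{alg}$ in slot $t$ is **young** if $t-a_j<\Lambda w_j$. Let $Y(t)$ be the number of young jobs. Slot $t$ is **bad** if
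$$n(t)>\max\{4n_o(t),\ 4Y(t),\ \Lambda s(t)\}.$$
We have $\sum_tY(t)\le\Lambda W$ and $\sum_t\min\{s(t),n(t)\}=W$. Therefore
$$\sum_{t\text{ not bad}}n(t)\le4\sum_tn_o(t)+5\Lambda W=O(\Lambda)\,C_o. \tag{7}$$

A **period** is a maximal run $B$ of congested slots. Define
$$S_B=\min\Big\{m,\ \max_{t\in B}s_o(t)\Big\}.$$

Every bad slot is congested. For a bad slot $t$ in a period $B$, we use the following notation.

- $N=n(t)$ and $S=S_B$.
- $t_0$ is the last slot before $t$ with $n(t_0)\le N/4$.
- $I=\{t_0+1,\dots,t-1\}$ and $T=|I|$.
- $Z$ is the set of jobs outstanding for $\mathsf{alg}$ in slot $t_0$ or for the benchmark in slot $t$.
- $G$ is the set of jobs outstanding for $\mathsf{alg}$ in slot $t$ that are neither young nor in $Z$.

Thus $|Z|<N/2$ and $|G|>N/4$. In particular, $|Z|<2|G|$.

**Lemma 12.**

- (a) $(t_0,t]\subseteq B$. Hence $x$ and $s$ are nondecreasing on $[t_0,t]$, and no server of $\mathsf{alg}$ idles in $I$.
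- (b) For every suffix $J$ of $I$, the jobs outside $Z$ that arrive in $J$ have total size at most $S|J|$.
- (c) $T\ge\Lambda w$ and $ST\ge|G|w>Nw/4$. In particular, $S\ge1$.

*Proof.* (a) Suppose $t'$ is the last uncongested slot in $(t_0,t)$. Then $n(t')\le s(t')\le s(t)<N/\Lambda$, contradicting the choice of $t_0$.

(b) The benchmark processes these jobs entirely within $J$, so their total size is at most $|J|\max_Bs_o$. Their intervals $[a_j,a_j+w_j)$ also lie in $J$, so the total is at most $m|J|$.

(c) Each job of $G$ arrives after $t_0$, and at least $\Lambda w$ slots before $t$. Apply (b) with $J=I$. ∎

### B.2 A bad slot follows a shortage of capacity

**Lemma 13.** More than half of the slots of $I$ have $x<KS$.

*Proof.* Suppose not. Since $KS$ is an integer, at least half of $I$ has $s\ge KS$. By monotonicity, the same holds for every suffix of $I$.

*Equal sizes.* The algorithm does at least $KST/2$ work in $I$. Jobs in $Z$ supply at most $|Z|w\le2ST$ of it, and the other jobs supply at most $ST$. This is a contradiction.

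*Arbitrary sizes.* Let $e_j$ be the service that $\mathsf{alg}$ gives job $j$ before slot $t$. For $\ell\in\{1,2,4,\dots\}$, define
$$G_\ell=\{j\in G:\ell/2<e_j+1\le\ell\},\qquad E_\ell=\sum_{j\in Z:\,e_j<2\ell}e_j.$$
Fix $\ell$ with $G_\ell\ne\emptyset$. Every job in $G_\ell$ has size greater than $\ell/2$. Let $j^*$ be the first of them to arrive.

Call a slot of $I$ *low* if every job served in it had previously received less than $\ell$ service. In a slot that is not low, the scheduling rule serves every outstanding job with less than $\ell$ service.

Let $t_1$ be the last slot of $I$ before $a_{j^*}$ that is not low, or $t_1=t_0$ if there is none. Put $J=(t_1,t)$. Since $j^*$ is not young, $|J|\ge\Lambda w_{j^*}\ge8\ell$. Job $j^*$ is served in every slot of $J$ that is not low, so there are fewer than $\ell$ such slots.

The work done in the low slots of $J$ goes to three kinds of jobs.

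1. Jobs outside $Z$ that arrive in $J$ receive at most $S|J|$.
2. Jobs outside $Z$ that arrive before $J$ can occur only if $t_1>t_0$. Each had less than $\ell$ service at the start of slot $t_1$, so each was served in that slot. Together they receive at most $\ell s(t_1)$ in low slots.
3. A job of $Z$ has at most $\ell$ service just after its last service in a low slot of $J$. It gains fewer than $\ell$ further units before $t$, so $e_j<2\ell$. These jobs receive at most $E_\ell$.

At least $|J|/2-\ell$ low slots of $J$ have $s\ge KS$. Any $\ell$ of them do at least $\ell s(t_1)$ work, and at least $|J|/2-2\ell\ge|J|/4$ others remain. Therefore
$$KS|J|/4\le S|J|+E_\ell,$$
that is, $E_\ell\ge16S|J|$.

All jobs of $G_\ell$ arrive in $J$, so Lemma 12(b) gives $S|J|\ge|G_\ell|\ell/2$. Hence $8|G_\ell|\le E_\ell/\ell$. Summing over $\ell$,
$$8|G|\le\sum_{j\in Z}e_j\sum_{\ell>e_j/2}\frac1\ell\le4|Z|.$$
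This contradicts $|Z|<2|G|$. ∎

Consider any $t'\in(t_0,t]$ with $x(t')<KS$. There $n(t')>N/4$ and $h(x(t'))\le(K+1)g(\theta S)$. By (4) and the monotonicity of $\rho$ and $g$,
$$\Delta(t')\ge\frac{N}{4\max\{g(N),\,(K+1)g(\theta S)\}}. \tag{8}$$

**Lemma 14.** If a bad slot has $g(N)>(K+1)g(\theta S)$, then
$$g(N)<2N,\qquad N^2w\le32KS^2g(N),\qquad g(N)\ge\Lambda^2w/16.$$

*Proof.* The first inequality follows from $2c(1)<g(N)\le N+c(1)$.

Let $\bar x=x(t_0+\lceil T/2\rceil)$. Lemma 13 and (8) give
$$\frac{TN}{8g(N)}\le\bar x<KS.$$
Substituting $T\ge Nw/(4S)$ gives the second inequality.

The same display gives $\bar x\ge T/16\ge2$. Since $\bar x<s(t)+1<N/\Lambda+1$, it follows that $\bar x\le2N/\Lambda$. Substituting $T\ge\Lambda w$ gives the third inequality. ∎

### B.3 Charging to the benchmark

For $M\ge K+1$, call a bad slot $t\in B$ **$M$-cheap** if $g(n(t))\le M\,g(\theta S_B)$.

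**Lemma 15.** The sum of $n(t)$ over all $M$-cheap slots is at most $128(2K+1)M\,C_o$.

*Proof.* Only periods that contain a bad slot are considered.

*Step 1: reduce to increases of $x$.* Let $B'$ be the prefix of $B$ on which $x<KS_B$. It is nonempty by Lemma 13. Let $t^*$ be its last slot, and put $U_B=\sum_{t\in B'}\Delta(t)$.

Give each $M$-cheap slot $t\in B$ a partner $t'$. If $t\le t^*$, take $t'=t$. Otherwise take the reflection $t'=2t^*+1-t$. In the second case, Lemma 13 says that $t^*-t_0>t-1-t^*$, so $t_0<t'\le t^*$.

In both cases (8) gives $n(t)\le4Mg(\theta S_B)\Delta(t')$. No slot is a partner more than twice. The sum to be bounded is therefore at most
$$8M\sum_Bg(\theta S_B)U_B.$$

*Step 2: split the benchmark's cost by scale.* For $P\in\{1,2,4,\dots\}$, clip $s_o$ to the interval $[P/2,P]$. Let $u_P(t)$ be the positive part of the change of the clipped sequence in slot $t$, and define
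$$C_P(t)=\theta P\,\mathbf 1\{s_o(t)>P/2\}+c(u_P(t)).$$
The clipping intervals have disjoint interiors, and $c$ is superadditive. So
$$\sum_PC_P(t)\le4\theta s_o(t)+c(|s_o(t)-s_o(t-1)|),$$
and $\sum_{P,t}C_P(t)\le4C_o$.

Suppose $s_o$ climbs from at most $P/2$ to at least $P$. By Lemma 1(b), each slot of the climb after the last one with $s_o\le P/2$ has $C_P(t)\ge u_P(t)g(\theta P)$. Thus the climb costs at least $Pg(\theta P)/2$ at scale $P$.

*Step 3: compare at one scale.* Let $B_1,\dots,B_k$ be the periods with $P\le S_B<2P$, in time order, and assume $k\ge1$. Choose $p_i\in B_i$ with $s_o(p_i)\ge P$.

A climb occurs in $(0,p_1]$. In $(p_i,p_{i+1}]$, either a climb occurs or $s_o>P/2$ throughout. Hence $\sum_tC_P(t)\ge X_P/2$, where
$$X_P=Pg(\theta P)+\sum_{i<k}\min\{Pg(\theta P),\ \theta P(p_{i+1}-p_i)\}.$$

Let $z=2KP$. The sequence $\min\{x,z\}$ rises by at least $U_{B_i}$ during $B_i$. Between $B_i$ and $B_{i+1}$, its net fall is at most $z$. By Lemma 2(c), that fall is also at most
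$$(p_{i+1}-p_i)\,\rho(\theta(z+1))\le(p_{i+1}-p_i)\frac{\theta(z+1)}{g(\theta P)}.$$
The sum of the rises is at most $z$ plus the sum of these net falls. Since $z+1\le(2K+1)P$,
$$g(\theta P)\sum_iU_{B_i}\le(2K+1)X_P\le2(2K+1)\sum_tC_P(t).$$

Finally, $g(\theta S_{B_i})\le2g(\theta P)$. Summing over $P$ gives $\sum_Bg(\theta S_B)U_B\le16(2K+1)C_o$. ∎

Lemma 3, (7) and Lemma 15 together give
$$C_{\mathsf{alg}}\le O(\Lambda+M)\,C_o+11\sum_{t\text{ bad, not }M\text{-cheap}}n(t). \tag{9}$$

### B.4 Completing the proof

Write $R=R(m)$ and $\lambda=32K$. Choose $\Lambda=\lceil8\sqrt\lambda\,R\rceil$ and $M=2\lambda R$. We show that every bad slot is $M$-cheap.

This is clear if $g(N)\le(K+1)g(\theta S)$. Otherwise, Lemmas 14 and 1(d) give
$$4\lambda R^2\le g(N)\le\lambda\tau^2,\qquad\text{where }\tau=\tau(S).$$
So $\tau\ge2R$. Since $1\le S\le m$, definition (3) gives
$$R\,g(\theta S)\ge\tau^2-R\tau\ge\tau^2/2.$$
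Therefore $g(N)\le2\lambda R\,g(\theta S)$. The sum in (9) is empty, and $C_{\mathsf{alg}}=O(R)\,C_o$. ∎

## Appendix C: Proof of Theorem 10

We keep the notation of Appendix B, with $m$ the peak load of the input. The benchmark is now work neutral. Let $\nu(t)$ be its cost in slot $t$. Then $\nu(t)\ge n_o(t)$, and $\nu(t)\ge(1+\theta)s_o(t)$ because $s_o(t)\le n_o(t)$.

### C.1 Preliminaries

Let $\eta=10^{-6}$ and $\kappa=D^{-21}$. Convexity forces $D\ge2$, so $\kappa<10^{-6}$. For $y>0$, Lemma 1(b) gives $c(2\rho(y))\ge y$, and doubling then gives $c(\eta\rho(y))\ge\kappa y$. Consequently, for all $u\ge0$,
$$\rho(\kappa y)\le\eta\rho(y),\qquad u\le\eta\rho(y)\Big(1+\frac{c(u)}{\kappa y}\Big). \tag{10}$$
The first inequality uses $c(\rho(\kappa y))\le\kappa y$, from Lemma 1(c), and the strict monotonicity of $c$. The second uses the monotonicity of $c(u)/u$.

Define the **lag** $L(t)$ as the remaining work of $\mathsf{alg}$ minus that of the benchmark at the start of slot $t$, divided by $w$. By work neutrality,
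$$w\,(L(t+1)-L(t))=s_o(t)-\min\{s(t),n(t)\}. \tag{11}$$

Lemma 2(a) gives $s(t)\ge\min\{s(t-1),n(t)\}$. So first-come-first-served scheduling, with a fixed order for ties, never preempts, and every waiting job is untouched. It follows that
$$-n_o(t)\le L(t)\le n(t)\le L(t)+n_o(t)+s(t). \tag{12}$$

Put $A=\lceil12/\kappa\rceil$. Call a real number $N>0$ **high** if
$$A^2(1+\theta)^2w\le g(N)\le4N.$$
By Lemma 1(a), any number larger than a high number is high.

Choose $\Lambda=M=200A$, and consider a bad slot $t$ that is not $M$-cheap. By Lemma 1(a), $n(t)>M\theta S_B$. Lemma 14 then gives
$$w\max\Big\{\frac{M^2\theta^2}{32K},\frac{\Lambda^2}{16}\Big\}\le g(n(t))<2n(t).$$
By (12), $n(t)/2\le L(t)\le n(t)$, so $L(t)$ is high. In view of (9), it remains to prove
$$\sum_{t:\,L(t)\text{ high}}L(t)=O_D(1)\,C_o. \tag{13}$$

### C.2 The benchmark pays for each peak of the lag

When $L(t)$ is high, define
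$$T_t=\Big\lceil\sqrt{w\,g(L(t))}\Big\rceil,\qquad J_t=(t-400T_t,\ t].$$
The window $J_t$ may include nonpositive slots, where all quantities vanish and (11) and (12) still hold.

**Lemma 16.** If $N=L(t)$ is high and $L\le2N$ on $J_t$, then $\sum_{t'\in J_t}\nu(t')\ge\kappa NT_t/2$.

*Proof.* Suppose the sum is smaller. Write $T=T_t$, $J=J_t$, $r=s_o(t)$ and $v=Nw/T$. Since $N$ is high, $wg(N)\le T^2\le2wg(N)$, and
$$v\le\rho(N)T\le2v,\qquad(1+\theta)v\le N/A,\qquad v\ge A/8\ge1000.$$
In particular, $|s-x|<v/1000$.

By (10), the changes of $s_o$ in $J$ total at most $401\eta\rho(N)T$. Hence
$$|s_o-r|\le v/1000\quad\text{on }J. \tag{14}$$
Some slot of $J$ has $(1+\theta)s_o\le\nu<\kappa N/2$. Therefore
$$(1+\theta)(r+5v)\le\kappa N/2+6N/A\le\kappa N. \tag{15}$$
By Lemma 2(c), (15) and (10), the sequence $\min\{x,r\}$ falls by at most $\eta\rho(N)$ per slot. Thus
$$\text{the falls of }\min\{x,r\}\text{ in }J\text{ total at most }v/1000. \tag{16}$$

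*Step 1: $L\le N/2$ somewhere in $[t-20T,t]$.* Otherwise, $n>N/2>r+4v$ in all these slots. By (15), $h(z)\le g(N)$ for $z\le r+4v$. In each of these slots $t'$, either $x(t')\ge n(t')$ or (4) applies. In both cases,
$$x(t')\ge\min\Big\{x(t'-1)+\frac v{2T},\ r+4v\Big\}.$$

If $x(t-19T)\le r-4v$, the same bound holds in the preceding $T$ slots. There $s_o-s\ge3v$, so by (11) the lag rises by at least $3N$.

If instead $x(t-19T)>r-4v$, then $x\ge r+4v$ on $[t-3T,t]$. There $\min\{s,n\}-s_o\ge3v$, so the lag falls by at least $3N$.

Both cases contradict $N/2<L\le2N$.

*Step 2: the algorithm was slower than the benchmark.* Let $t_1\ge t-20T$ be the last slot before $t$ with $L(t_1)\le N/2$. By (11), (14) and (15), $L(t_1+1)\le0.6N$. So some slot $t_2\in(t_1,t)$ satisfies
$$s_o(t_2)-\min\{s(t_2),n(t_2)\}\ge\frac{0.4Nw}{20T}=\frac v{50}.$$
Since $n(t_2)>N/2>s_o(t_2)$, the minimum equals $s(t_2)$. Hence $x(t_2)\le r-0.018v$.

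*Step 3: the benchmark had stored a backlog.* By (16), $x\le r-0.017v$ in every slot of $J$ up to $t_2$. In these slots $s_o-s\ge v/100$, so $L$ rises by at least $N/(100T)$ per slot.

Since $L(t_2)\le2N$, every $t'\in J$ with $t'\le t_2-300T$ has $L(t')\le-N$. There are at least $80T$ such slots. By (12), each has $\nu(t')\ge n_o(t')\ge N$. This contradicts the assumed bound on $\sum_J\nu$. ∎

### C.3 Summing over peaks

Call a slot $p$ *paid* if $L(p)$ is high and $\sum_{J_p}\nu\ge\kappa L(p)T_p/2$.

If $L(t)$ is high and $t$ is not paid, Lemma 16 gives a slot of $J_t$ with more than twice the lag. Repeat this step until a paid slot $p$ is reached, which must happen because $L$ is bounded. The windows do not shrink along the way. So after $k$ steps, $L(p)\ge2^kL(t)$ and $|t-p|\le400kT_p$. Hence every $t$ with high lag satisfies
$$L(t)\le f_p(t):=L(p)\,2^{-|t-p|/(400T_p)}$$
for some paid $p$.

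We finish with the greedy selection from the Vitali covering lemma. Go through the finitely many paid slots in nonincreasing order of lag, and keep a slot if its window is disjoint from those already kept.

For each discarded $p$ there is a kept $q$ with $L(q)\ge L(p)$, $T_q\ge T_p$ and $|p-q|\le400T_q$. Thus $f_p\le2f_q$ everywhere. Since $\sum_tf_q(t)=O(L(q)T_q)$ and the kept windows are disjoint,
$$\sum_{t:\,L(t)\text{ high}}L(t)\le2\sum_{q\text{ kept}}\sum_tf_q(t)\le O(1/\kappa)\sum_{q\text{ kept}}\sum_{t\in J_q}\nu(t)\le O(1/\kappa)\,C_o.$$
This proves (13), and with it Theorem 10. ∎
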